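# Tolerating Noise Makes Gradients Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bengio, Simard and Frasconi argued that a recurrent system must either be very sensitive to noise or have exponentially vanishing gradients. Their main theorem says that gradients vanish along every robustly latched trajectory. That statement is false as printed, so it has no proof, simple or otherwise: we give counterexamples with one and two tanh neurons. We then prove the trade-off itself in a few lines, for every differentiable system, from the chain rule and the Cauchy–Schwarz inequality. The hypothesis of latching is replaced by tolerance of noise, and no attractors are needed. Converse results show that this hypothesis is necessary as well as sufficient.

## 1 Introduction

A recurrent network keeps its memory of the past in a state vector, which every new input disturbs. Training asks the state to be sensitive to remote events, while reliable storage asks it to be insensitive to noise. Following [1], we study this conflict for the system

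$$a_t=M(a_{t-1})+u_t, \tag{1}$$

where $M:\mathbf R^n\to\mathbf R^n$ is differentiable. We use the Euclidean norm and its operator norm. Back-propagation carries errors from time $t$ to time $\tau\le t$ through the matrices

$$J(t,\tau)=\frac{\partial a_t}{\partial a_\tau}=M'(a_{t-1})\cdots M'(a_\tau),\qquad J(t,t)=I.$$

The decay of these matrices was identified as an obstacle to learning by Hochreiter [7] and by Bengio, Simard and Frasconi [1]. Later treatments assume a uniform contraction [9, 10] or convergence to a stable cycle [8]. The claim of [1] goes further, since it says that resistance to noise *forces* the decay. For linear equations, implications of this kind go back to Perron [11], and our argument belongs to that tradition.

We establish three things:

1. Theorem 4 of [1] is false under its stated hypothesis.
2. The trade-off it was meant to express is true, and has a very short proof.
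3. The repaired hypothesis holds exactly when the gradients decay, in a sense made precise in Theorem 2.

Section 2 contains the counterexamples. Section 3 states the repaired theorem, its converse, and its consequence for training. Section 4 compares the proof with earlier ones and credits its ingredients. The proofs for Section 3 are in the Appendix, and none uses a result from the references.

## 2 Minimal Networks Contradicting the Printed Theorem

In [1], a *hyperbolic attractor* is a set $X=M(X)$ on which all eigenvalues of $M'$ have modulus below 1. Its *basin* $\beta(X)$ consists of the points whose orbits under $M$ come arbitrarily close to $X$. Its *reduced attracting set* $\Gamma(X)$ consists of those $y\in\beta(X)$ for which all eigenvalues of $(M^l)'(y)$ have modulus below 1, for every $l\ge1$. A system with several such attractors is *robustly latched* to $X$ while $a_t\in\Gamma(X)$.

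Theorem 4 of [1] asserts that

$$a_t\in\Gamma(X)\ \text{ for all } t\ge0\quad\Longrightarrow\quad J(t,0)\to0. \tag{2}$$

Its proof first infers $\|M'(a_t)\|<1$ from the condition on eigenvalues. It then infers that the product of these factors tends to zero. Both inferences fail.

Take the latching neuron of [1] with weight 4, namely $f(a)=4\tanh a$. Its derivative $4/\cosh^2a$ is positive and decreases on $[0,\infty)$. Define $0<p<c$ by $f'(p)=2$ and $f'(c)=1$. Then $f(p)=2\sqrt2$.

Since $\cosh(2\sqrt2)\ge5$, we have $f'<1/4$ on $H=[2\sqrt2,\infty)$. Hence $c<2\sqrt2$, and $f$ maps $[p,\infty)$ into $H$ and contracts $H$. All points of $[p,\infty)$ therefore converge to one fixed point $\bar a\in H$, and

$$0<(f^l)'(y)\le 4^{1-l}f'(y)\qquad(y\ge p,\ l\ge1). \tag{3}$$

By symmetry, $-\bar a$ is a second hyperbolic attractor.

**One neuron: the gradient need not vanish.** Let $M=f$ and $X=\{\bar a\}$. By (3), every $y>c$ lies in $\Gamma(X)$. Define $a_t\in(c,2\sqrt2)$ by $f'(a_t)=1-(t+2)^{-2}$. The bounded inputs $u_t=a_t-f(a_{t-1})$ produce this trajectory. It is robustly latched at all times, yet

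$$J(t,0)=\prod_{k=2}^{t+1}\Big(1-\frac1{k^2}\Big)=\frac{t+2}{2t+2}\longrightarrow\frac12 .$$

In one dimension, norms and moduli of eigenvalues coincide. Redefining $\Gamma(X)$ with norms therefore does not rescue (2).

**Two neurons: the gradient can explode.** Let $M(x,y)=(f(y),f(x))$, a tanh network with symmetric weights. The points $\pm(\bar a,\bar a)$ are hyperbolic attractors. Let $X=\{(\bar a,\bar a)\}$, whose basin contains $P=(p,\bar a)$ and $Q=(\bar a,p)$.

At either point, the two nonzero entries of $(M^l)'$ are

$$\alpha_l=(f^l)'(p)\le2\cdot4^{1-l},\qquad \gamma_l=(f^l)'(\bar a)\le4^{-l}.$$

For even $l$ the matrix is diagonal, with eigenvalues $\alpha_l$ and $\gamma_l$. For odd $l$ it is antidiagonal, with eigenvalues $\pm\sqrt{\alpha_l\gamma_l}$. All of these have modulus at most $1/\sqrt2$, so $P,Q\in\Gamma(X)$.

Start at $P$ and alternate the inputs $(0,\,p-2\sqrt2)$ and $(p-2\sqrt2,\,0)$. The trajectory is $P,Q,P,Q,\dots$, so it is robustly latched at all times. But $M'(P)$ sends $(1,0)$ to $(0,2)$, and $M'(Q)$ sends $(0,1)$ to $(2,0)$. Thus

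$$\|J(t,0)\|\ge2^t.$$

A uniform margin on the eigenvalues therefore does not rescue (2) either.

The inputs in these examples are not small, and (2) does not require them to be. Small inputs are treated in Proposition 1.

## 3 Tolerating Noise in Dynamical Systems

In [1], membership in $\Gamma(X)$ stands in for resistance to noise, which is pictured as a ball of uncertainty that stays bounded. We work with that property directly.

### 3.1 Analysis

Fix any trajectory of (1). A *noise* is a sequence $v=(v_0,v_1,\dots)$, where $v_0$ is added to $a_0$ and $v_t$ is added to $u_t$ for $t\ge1$. By the chain rule, for each fixed $t$ the noise $\varepsilon v$ displaces $a_t$ by $\varepsilon e_t+o(\varepsilon)$, where

$$e_t=\sum_{\tau=0}^{t}J(t,\tau)v_\tau. \tag{4}$$

Equivalently, $e_0=v_0$ and $e_t=M'(a_{t-1})e_{t-1}+v_t$. We call $e$ the *response* to $v$.

**Definition 1** *A* budget *is a sequence of numbers $b_t\ge0$. The trajectory* tolerates *it if every noise with $\|v_t\|\le b_t$ for all $t$ has a response with $\|e_t\|\le1$ for all $t$.*

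A noise acting at a single time shows that a tolerated budget has $b_t\le1$.

Now fix a time $t$ and a vector $g$, thought of as the gradient of a cost with respect to $a_t$. The back-propagated gradients and their weighted partial sums are

$$g_s=J(t,s)^{\top}g,\qquad S_s=\sum_{\tau=0}^{s}b_\tau\|g_\tau\|\qquad(0\le s\le t).$$

**Theorem 1** *If the trajectory tolerates the budget $b$, then $S_t\le\|g\|$ and*

$$S_\tau\le S_t\prod_{s=\tau+1}^{t}(1-b_s)\qquad(0\le\tau\le t). \tag{5}$$

*In particular,*

$$b_\tau\|J(t,\tau)\|\le\prod_{s=\tau+1}^{t}(1-b_s), \tag{6}$$

*so $\partial a_t/\partial a_\tau\to0$ as $t\to\infty$ whenever $b_\tau>0$ and $\sum_s b_s=\infty$.*

The idea is that $S_s$ is the largest first-order change in the cost that noise up to time $s$ can cause. All of that change passes through $a_s$, so $S_s\le\|g_s\|$. The last term of the sum $S_s$ is then at least a fraction $b_s$ of the whole. Each step back in time removes that fraction.

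A constant budget gives the trade-off announced in [1].

**Corollary 1** *For every trajectory and every $K>1$, at least one of the following holds.*

*(i) Noise is amplified more than $K$ times: there are a time $t$ and a noise $v$ with $\sup_s\|v_s\|\le1$ such that $\varepsilon v$ displaces $a_t$ by more than $K\varepsilon$ for all small $\varepsilon>0$.*

*(ii) Gradients vanish exponentially: $\|J(t,\tau)\|\le K(1-1/K)^{t-\tau}$ for all $t\ge\tau$.*

If $M'$ is Lipschitz, as in every tanh network, robustness at a single finite noise level is enough.

**Corollary 2** *Let $M'$ be $L$-Lipschitz, and let $d>0$ and $\delta>Ld^2/2$. Suppose that no noise with $\sup_s\|v_s\|\le\delta$ displaces any state by more than $d$. Then the bound in (ii) holds with $K=d/(\delta-Ld^2/2)$.*

We next show that the change of hypothesis gives nothing away.

**Theorem 2** *For every trajectory, the following hold.*

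*(a) If $\|M'(a_{t-1})\|\le\lambda_t\le1$ for all $t\ge1$, then the budget $b_0=1$, $b_t=1-\lambda_t$ is tolerated.*

*(b) A bound $\|J(t,\tau)\|\le C\lambda^{t-\tau}$ holds for all $t\ge\tau$, with some $C$ and some $\lambda\in(0,1)$, if and only if a positive constant budget is tolerated.*

*(c) Suppose $\sup_{t\ge\tau}\|J(t,\tau)\|<\infty$. Then $J(t,\tau)\to0$ for every $\tau$ if and only if a positive budget with $\sum_t b_t=\infty$ is tolerated.*

The budget in (a) is the one in Theorem 3 of [1], with radius 1. For this budget, (6) reads $\|J(t,0)\|\le\lambda_1\cdots\lambda_t$, so the usual estimate is recovered without loss. Equality holds for $M(a)=\lambda a$ and $\lambda_t=\lambda$, so (6) is sharp.

Part (c) applies whenever $\|M'(a_t)\|<1$ for all $t$, which is the condition actually used in the proof of (2). The hypothesis of (2) is preserved when the starting time is moved forward, so (2) claims decay from every starting time. Under the norm condition, Theorem 1 thus proves that claim for every trajectory for which it is true.

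The eigenvalue condition does suffice for fixed points and cycles when the inputs are small. This is a standard fact (compare [8, Theorem 1]), which we include to cover the main application intended in [1].

**Proposition 1** *Let $M$ be continuously differentiable, let $X$ be a finite hyperbolic attractor with $X\subset\Gamma(X)$, and let $a_0\in\beta(X)$. There is $\delta>0$ such that the equivalent conditions of Theorem 2(b) hold whenever $\sup_t\|u_t\|\le\delta$.*

### 3.2 Consequence for the Weight Gradient

Let $C_t$ be a differentiable cost depending on $a_t$, with gradient $g$, and let $M$ depend differentiably on parameters $W$. Then

$$\frac{\partial C_t}{\partial W}=\sum_{s\le t}g_s^{\top}B_s,$$

where $B_s$ is the derivative of $a_s$ with respect to $W$ when earlier states are held fixed. If the constant budget $1/K$ is tolerated, Theorem 1 gives

$$\sum_{s\le t-k}\|g_s\|\ \le\ e^{-k/K}\sum_{s\le t}\|g_s\|\ \le\ Ke^{-k/K}\|g\|.$$

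All events at least $k$ steps old, taken together, therefore receive at most a fraction $e^{-k/K}$ of the back-propagated signal. If $\|B_s\|\le B$ for all $s$, their total contribution to the weight gradient has norm at most $BKe^{-k/K}\|g\|$. This quantifies the dominance of recent events described in [1]. A related truncation bound for contractive models appears in [9].

## 4 Alternative Proofs

### 4.1 Multiplying Norms

If $\|M'(a_t)\|\le\lambda<1$ for all $t$, then $\|J(t,0)\|\le\lambda^t$ [10]. This argument cannot be shortened, and we do not claim to shorten it. However, it assumes contraction rather than deriving it from robustness, so it does not prove the trade-off.

To connect contraction with noise, [1] uses three further theorems. They rest on a Taylor expansion, the mean value theorem and the contraction theorem. The one concerning sensitivity establishes expansion over a single step only. Theorem 1 replaces this whole chain.

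### 4.2 Perron's Method

For a constant budget, the passage from bounded responses to exponential decay is the discrete form of Perron's theorem [11], and it is not new. Buşe, O'Regan and Saierli obtain the asymptotic rate $1-1/K$ [2, inequality (2.8)]. They use the resolvent of an operator on a sequence space, with exponential stability established separately. Versions for non-exponential rates are due to Dragičević [5] and Silva [12].

The closest argument is the classical one that forces the linear equation along a normalized solution [3]. A discrete instance is Lemma 4.3 of Tikhomirov [13], which reduces to a scalar recursion and a telescoping product. The same paper absorbs the linearization error into the noise, as we do in Corollary 2.

Our proof is a transposed form of that argument. It aligns the noise with the gradient, as is done for adversarial examples [6]. It then compares a sum with one of its terms, a device familiar from proofs of Datko's theorem [4].

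The classical argument is also short, so the saving over it is modest. We construct no auxiliary solution, and we need neither invertibility nor boundedness of the Jacobians. The same lines also give the stronger inequality (5), which compares the entire distant past with the total signal.

## 5 Conclusion

Robust latching, as defined in [1], does not imply vanishing gradients. Tolerance of noise does, and the tolerated noise level is itself a lower bound on the rate of decay. The central message of [1] therefore stands, although its main theorem needs a different hypothesis.

Corollary 1 assumes nothing about attractors. It thus also covers the chaotic case left open in [1], provided robustness means that the worst-case displacement of the state is at most proportional to the noise. Merely retaining a bit is a weaker property, and it does not force decay of the full Jacobian: a latch placed beside an uncoupled chaotic unit still keeps its bit.

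## Appendix

**Proof of Theorem 1.** For $\tau\le t$, choose $v_\tau$ of length $b_\tau$ in the direction of $g_\tau$, or in any direction if $g_\tau=0$. Set $v_\tau=0$ for $\tau>t$. The chain rule gives $J(s,\tau)^{\top}g_s=g_\tau$. By (4) and $\|e_s\|\le1$, for every $s\le t$,

$$S_s=\sum_{\tau\le s}\langle g_\tau,v_\tau\rangle=\langle g_s,e_s\rangle\le\|g_s\|.$$

Thus $S_t\le\|g\|$, and for $1\le s\le t$,

$$S_{s-1}=S_s-b_s\|g_s\|\le(1-b_s)S_s.$$

Iterating gives (5). Since $b_\tau\|g_\tau\|\le S_\tau$, maximizing over unit vectors $g$ gives (6). The last assertion follows from $0\le1-b_s\le e^{-b_s}$. $\square$

**Proof of Corollary 1.** If the constant budget $1/K$ is tolerated, (6) is (ii). Otherwise, some noise with $\sup_s\|v_s\|\le1$ has $\|e_t\|>K$ for some $t$. The displacement $\varepsilon e_t+o(\varepsilon)$ then gives (i). $\square$

This completes the proof of the trade-off. The remaining proofs concern the supplementary results.

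**Proof of Corollary 2.** Let $\sup_s\|v_s\|\le\delta-Ld^2/2$, and let $e$ be the response to $v$. Put $r_0=0$ and

$$r_s=M(a_{s-1}+e_{s-1})-M(a_{s-1})-M'(a_{s-1})e_{s-1}\qquad(s\ge1).$$

Then $\|r_s\|\le L\|e_{s-1}\|^2/2$. Substitution in (1) shows that $a_s+e_s$ is the exact trajectory under the noise $v-r$.

Suppose $\|e_s\|\le d$ for all $s<t$. Then $\|v_s-r_s\|\le\delta$ for all $s\le t$. The hypothesis, applied to $v-r$ cut off after time $t$, gives $\|e_t\|\le d$. By induction this holds for every $t$. After division by $d$, the constant budget $1/K$ is tolerated, and (6) applies. $\square$

**Proof of Theorem 2.** (a) We have $\|e_0\|\le1$, and inductively $\|e_t\|\le\lambda_t+(1-\lambda_t)=1$.

In (b) and (c), the "if" parts follow from Theorem 1. For the "only if" parts, by (4) it suffices to find a budget of the required kind with

$$\sum_{\tau\le t}b_\tau\|J(t,\tau)\|\le1\quad\text{for all }t. \tag{7}$$

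(b) The constant budget $(1-\lambda)/C$ satisfies (7).

(c) Let $C=\sup_{t\ge\tau}\|J(t,\tau)\|$. Choose times $0=\tau_0<\tau_1<\cdots$ with $\|J(\tau_{k+1},\tau_k)\|\le1/2$. Let $\chi_t=1$ at these times and $\chi_t=0$ otherwise, and set

$$b_t=\frac{2^{-t}+\chi_t}{4C}.$$

This budget is positive and has infinite sum. If $\tau_k\le t<\tau_{k+1}$ and $j\le k$, then $\|J(t,\tau_j)\|\le C2^{j-k}$. The terms $2^{-\tau}$ and the terms $\chi_\tau$ therefore each contribute at most $1/2$ to the sum in (7). $\square$

**Proof of Proposition 1.** The map $M$ permutes the finite set $X$, so some power $M^q$ fixes each $x\in X$. Since $x\in\Gamma(X)$, the powers of $(M^q)'(x)$ tend to zero. Choose a multiple $l$ of $q$ with $\|(M^l)'(x)\|<1/2$ on $X$.

Let $F(y,w)$ be the state reached from $y$ after $l$ steps with inputs $w=(w_1,\dots,w_l)$. By continuity, there are $\rho,\delta>0$ such that

$$\Big\|\frac{\partial F}{\partial y}(y,w)\Big\|\le\frac12,\qquad\|F(x,w)-x\|\le\frac\rho2$$

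whenever $x\in X$, $\|y-x\|\le\rho$ and all $\|w_i\|\le\delta$. Hence $F(\cdot,w)$ maps the closed ball of radius $\rho$ around $x$ into itself.

Some iterate $M^m(a_0)$ lies in the interior of one of these balls. After decreasing $\delta$, so does $a_m$, and then every $a_{m+kl}$ lies in that ball. The trajectory is therefore bounded, so $\|M'(a_t)\|\le R$ for some $R\ge1$.

Each block of steps from $m+kl$ to $m+(k+1)l$ has a Jacobian of norm at most $1/2$. Any time interval consists of whole blocks and at most $N=m+2l$ other steps. Consequently

$$\|J(t,\tau)\|\le R^{N}\,2^{-(t-\tau-N)/l}.\qquad\square$$
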